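# On Conservation Laws in Neural Ordinary Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural ordinary differential equation (Neural ODE) trained through a numerical integrator approximates the inverse modified differential equation (IMDE) of that integrator. Zhu, Jin, Zhu and Tang showed that only symplectic integrators have a Hamiltonian IMDE for every Hamiltonian system, and concluded that the others cannot learn conservation laws. A vector field can conserve an energy without being Hamiltonian, so this conclusion needs a separate argument.

We prove it for all Runge–Kutta methods with one example. There is an explicit entire Hamiltonian in the plane, arbitrarily close to the pendulum, for which the IMDE of **every** non-symplectic Runge–Kutta method has no non-constant formal first integral. Every model with bounded derivatives and small enough loss then drifts linearly in energy. This includes models trained with the trapezoidal rule, which has no such drift as a forward integrator.

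We also show that the conclusion is false just outside the Runge–Kutta class. A non-symplectic limit of three-stage methods has an IMDE that conserves a modified energy for every Hamiltonian.

## 1. Introduction

A Neural ODE (Chen et al., 2018) fits a vector field to observed motion by passing it through an ODE solver. The solver changes the field that is learned. Zhu et al. (2022a) identified the resulting target as the IMDE, the formal equation whose numerical solution is the exact solution of the true system.

One of their two main deductions is that non-symplectic integration prevents the learning of conservation laws. Its basis is their Lemma 3.4, by which the IMDE of a non-symplectic integrator is in general not Hamiltonian. This leaves open whether the IMDE conserves some function close to the energy.

In forward integration the distinction matters. The trapezoidal rule and the average vector field (AVF) method are both non-symplectic, yet the first has a modified energy and the second conserves the energy exactly. One might expect them to be equally safe for learning.

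This paper settles the question for Runge–Kutta methods. We perturb a constant vector field by exponential modes and solve for a first integral. The solver contributes exponential functions of the constant field, while integration along orbits contributes rational functions of it. These cannot cancel, and a residue calculation then forces the solver to preserve area. Our results are as follows.

- For one planar Hamiltonian, fixed in advance, the IMDE of a Runge–Kutta method has a non-constant formal first integral if and only if the method is symplectic (Theorem 3.2).
- For each non-symplectic Runge–Kutta method there is an integer $q$ such that every model with bounded derivatives and loss at most $ch^q$ drifts in energy at a rate comparable to $h^q$ (Theorem 3.3). On an explicit quintic Hamiltonian, the trapezoidal rule and the AVF method both drift with $q=4$ (Example 3.4).
- There is a non-symplectic integrator that learns a conserved energy for every Hamiltonian in every dimension (Theorem 3.5).

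### 1.1 Related Works

The IMDE is the modified vector field of Chartier et al. (2007). Its use in learning has been extended to multistep and unrolled implicit schemes (Zhu et al., 2022b; 2023). Inverse modified Hamiltonians of symplectic schemes are studied by Offen and Ober-Blöbaum (2021) and Hu et al. (2026). Noren et al. (2023) train Hamiltonian networks with high-order non-symplectic mono-implicit methods, to which our lower bound applies.

Apart from Zhu et al. (2022a), the closest negative results are those of Lu and Tsai (2025), who derive spurious damping and growth from the stability function $R$; see also Terakawa et al. (2021). Such linear tests detect no drift when $R(z)R(-z)=1$, which holds for every symmetric method. To our knowledge, that case was open.

For forward integration, energy conservation without symplecticity is studied by Faou et al. (2004), Chartier et al. (2006), Celledoni et al. (2010), and Hairer and Zbinden (2013). Appendix A adapts the drift calculation of Faou et al. to the IMDE.

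Several of our tools are classical. Resonant modes as obstructions to first integrals go back to Poincaré, and symbols of differential polynomials to Gel'fand and Dikii (1975). Lemma B.4 is a planar version of the known necessity of the symplecticity condition (Hairer et al., 2006, Section VI.7).

## 2. Preliminaries

Let $\phi_{t,f}$ be the flow of $\dot y=f(y)$ in $\mathbb R^D$. A Runge–Kutta method is given by

$$
Y_i=x+h\sum_{j=1}^I a_{ij}f(Y_j),\qquad \Phi_{h,f}(x)=x+h\sum_{i=1}^I b_if(Y_i). \tag{1}
$$

The coefficients are real, $\sum b_i=1$, and $p\ge1$ denotes the order. Implicit equations are solved on the branch near $x$. We write $M_{h,f}$ for the implicit midpoint rule.

A Hamiltonian $H$ has the vector field

$$
X_H=J^{-1}\nabla H,\qquad J=\begin{pmatrix}0&\mathrm{Id}\\-\mathrm{Id}&0\end{pmatrix}.
$$

An integrator is *symplectic* if $\Phi_{h,X_H}$ is a symplectic map for every $H$ in every even dimension. For (1), a sufficient condition is

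$$
b_ia_{ij}+b_ja_{ji}-b_ib_j=0\quad\text{for all } i,j \tag{2}
$$

(Hairer et al., 2006, Theorem VI.4.3).

### 2.1 Neural ODE and IMDE

Let $\Omega\subset\mathbb R^D$ be compact and let $\Omega_\delta$ be its closed $\delta$-neighbourhood. A model $f_\theta$ trained with $S$ solver steps has loss

$$
\mathcal L=\frac1{Sh}\sup_{\Omega_\delta}\big|(\Phi_{h,f_\theta})^S-\phi_{Sh,f}\big|.
$$

This is the loss of Zhu et al. (2022a), restricted to real points.

The IMDE is the unique formal series $f_h=f+hf_1+h^2f_2+\cdots$ with $\Phi_{h,f_h}=\phi_{h,f}$. Its truncation after $h^n$ is $f_h^n$. We have $f_k=0$ for $0<k<p$.

For (1), each $f_k$ is a linear combination of the elementary differentials of $f$ with $k+1$ vertices, with coefficients in $\mathbb Q[a_{ij},b_i]$. In particular, $f_k$ is a polynomial in $f$ and its derivatives, it vanishes at the zeros of $f$, and its construction commutes with linear changes of variables.

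A *formal first integral* is a series $E=\sum h^kE_k$ of smooth functions with $f_h\cdot\nabla E=0$. It is *non-constant* if some $E_k$ is non-constant.

### 2.2 The Return Map

Let $H$ be smooth on $\mathbb R^2$, with $H(0)=0$, $\nabla H(0)=0$ and $H''(0)$ positive definite. Call $r>0$ *admissible* if there are $R>r$ and $c>0$ with

$$
y\cdot\nabla H(y)\ge c|y|^2\quad(|y|\le R),\qquad H(r,0)<\min_{|y|=R}H(y).
$$

The admissible radii form an interval starting at $0$. For such $r$, the orbit of $f=X_H$ through $(r,0)$ is a closed curve around the origin. An *annulus* will mean the region between two such orbits.

For small $h$, the orbit of $f_h^n$ from $(r,0)$ returns to the positive $y_1$-axis at the radius

$$
r+\sum_{k=1}^n h^kd_k(r)+O(h^{n+1}). \tag{3}
$$

The *drift coefficients* $d_k$ do not depend on $n\ge k$.

## 3. Main Results

### 3.1 One Hamiltonian for All Non-symplectic Methods

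Call a Hamiltonian as in Section 2.2 *generic* if it is real analytic and its Taylor coefficients of degree at least three at the origin are algebraically independent over $\mathbb Q$. Independent random coefficients with densities are algebraically independent almost surely. There are also explicit examples.

**Example 3.1.** For rational $\varepsilon\ne0$, let

$$
H(y)=\frac{y_1^2}{2}+10(1-\cos y_2)+\varepsilon\sum_{i+j\ge3}\exp\!\big(2^{1/(2^i3^j)}\big)\frac{y_1^iy_2^j}{i!\,j!}.
$$

This is an entire perturbation of the pendulum used by Zhu et al. (2022a). The numbers $2^{1/n}$, $n\ge2$, are linearly independent over $\mathbb Q$, because every polynomial $z^L-2$ is irreducible. By the Lindemann–Weierstrass theorem their exponentials are algebraically independent. Hence $H$ is generic.

**Theorem 3.2.** *Let $H$ be generic. For any Runge–Kutta method the following are equivalent.*

1. *The method is symplectic.*
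2. *The IMDE of $X_H$ has a non-constant formal first integral on some annulus.*
3. *All drift coefficients $d_k$ vanish identically.*

*Moreover, fix the number of stages $I$. There is $q_I=q_I(H)$ such that every non-symplectic $I$-stage method has $d_k\not\equiv0$ for some $k\le q_I$. For $I$-stage methods, the equivalence also holds when $H$ is replaced by its Taylor polynomial of any sufficiently high degree.*

*Proof.* See Appendices B.1–B.4. ∎

Statement 2 does not require the integral to resemble $H$. A non-symplectic method therefore loses every smooth conservation law on every annulus.

### 3.2 The Energy Drift of $f_\theta$

The formal obstruction gives a lower bound for trained models.

**Theorem 3.3.** *Let $H$ be generic, let $f=X_H$, and take a non-symplectic Runge–Kutta method of order $p$. Let $q$ be the least index with $d_q\not\equiv0$. There are a sign $s\in\{-1,1\}$ and $\eta_*>0$ with the following property.*

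*Let $\Omega$ be the closed annulus between energies $0<\eta_1<\eta_2<\eta_*$, and fix $S$, $\delta$ and $m$. There are $c,C,h_0>0$ such that, whenever*

$$
0<h\le h_0,\qquad \|f_\theta\|_{C^{q+1}(\Omega_{2\delta})}\le m,\qquad \mathcal L\le ch^q,
$$

*every solution of $\dot y=f_\theta(y)$ that stays in $\Omega$ on $[0,t]$ satisfies*

$$
ch^qt-Ch^p\ \le\ s\big(H(y(t))-H(y(0))\big)\ \le\ Ch^qt+Ch^p. \tag{4}
$$

*Furthermore, every function $E$ that is constant along the orbits of $f_\theta$ in $\Omega$ satisfies*

$$
\sup_\Omega|E-H|\ge(\eta_2-\eta_1)/2. \tag{5}
$$

*Proof.* See Appendix B.5. ∎

The hypotheses can be met, since $f_h^n$ has loss $O(h^{n+1})$. The drift in (4) persists however small the loss becomes. Conversely, by (5), a model with bounded derivatives and a built-in conserved quantity close to $H$ must have loss above $ch^q$.

**Example 3.4.** Consider the methods

$$
x_1=x+h\int f\Big(\frac{x+x_1}2+z(x_1-x)\Big)\,d\mu(z). \tag{6}
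$$

The measure $\mu=\frac12(\delta_{-1/2}+\delta_{1/2})$ gives the trapezoidal rule, which is conjugate to the midpoint rule (Hairer et al., 2006, Section VI.8). Lebesgue measure on $[-\frac12,\frac12]$ gives the AVF method, which conserves $H$ exactly (Quispel and McLaren, 2008). Take

$$
H(y)=\tfrac12(y_1^2+y_2^2)+\tfrac13y_1^3+\tfrac15y_2^5. \tag{7}
$$

Appendix A shows that one turn of the IMDE at a small energy $\eta$ raises the energy by

$$
h^4\big(\gamma\eta^3+O(\eta^{7/2})\big)+O(h^5),
$$

where $\gamma=\pi/3$ for the trapezoidal rule and $\gamma=\pi/9$ for the AVF method. The conclusions of Theorem 3.3 hold for both, with $p=2$, $q=4$ and $s=1$.

### 3.3 Learning Conservation Laws without Symplecticity

Theorem 3.2 does not extend to all integrators. Define

$$
L_h[g](y)=\big(\mathrm{Id}+hg'(y)\big)^{-1}g\big(y+hg(y)\big),\qquad \Phi^*_{h,g}=M_{h,L_h[g]}. \tag{8}
$$

This method uses only $g$ and its Jacobian. It needs no knowledge of $J$ or of the energy.

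It is also the limit, as $\varepsilon\to0$, of the three-stage Runge–Kutta methods $x\mapsto x+h\kappa$ given by

$$
\begin{gathered}
Y_1=x+\tfrac h2\kappa,\qquad Y_2=Y_1+hg(Y_1),\qquad Y_3=Y_1+\varepsilon h\kappa,\\
\kappa=g(Y_2)-\frac{g(Y_3)-g(Y_1)}{\varepsilon}.
\end{gathered}
$$

Indeed, the last equation tends to $\kappa=g(Y_2)-hg'(Y_1)\kappa$.

**Theorem 3.5.** *The integrator $\Phi^*$ has order two and is not symplectic. For the pendulum, the term $f_2$ of its IMDE is not Hamiltonian.*

*Nevertheless, for every smooth $H$ on $\mathbb R^D$, its IMDE has a formal first integral $H+O(h^2)$. If $n\ge1$, $\Omega$ is compact, $\|f_\theta\|_{C^{n+1}(\Omega_{2\delta})}\le m$ and $h$ is small, then*

$$
|H(y(t))-H(y(0))|\le Ch^2+Ct\,(\mathcal L+h^{n+1})
$$

*along every orbit of $f_\theta$ in $\Omega$. The constant $C$ is independent of $h$, $t$ and $f_\theta$.*

*Proof.* See Appendix B.6. ∎

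### 3.4 Discussion on Conditions in Theorem 3.2

Some condition on $H$ is necessary. For a symmetric method, uniqueness of the IMDE gives $f_{-h}=f_h$, so only terms of odd degree in $f$ occur. If $H$ is even in $y_2$, these terms are all reversible under reflection in the $y_1$-axis. Orbits that cross this axis twice are then closed, and every $d_k$ vanishes. Thus the unperturbed pendulum cannot reveal the drift of a symmetric method.

The drift order $q$ cannot be bounded in terms of the first non-Hamiltonian term of the IMDE. Any finite set of elementary weights can be prescribed for a Runge–Kutta method (Butcher, 2008, Theorem 317A). The expansion of (8) consists of elementary differentials, so for each $n\ge2$ some Runge–Kutta method agrees with $\Phi^*$ through $h^{n+1}$. Its term $f_2$ is in general not Hamiltonian, but $d_1=\dots=d_n=0$ for every $H$. Hence no calculation up to a fixed order in $h$ can prove Theorem 3.2.

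## 4. Conclusion and Limitations

Among Runge–Kutta solvers, symplecticity is necessary and sufficient for the IMDE to conserve a modified energy for every Hamiltonian. A single planar system witnesses the necessity for all of them. Good energy behaviour in forward integration does not protect the learned equation. Once the solver may use a Jacobian, symplecticity is no longer necessary.

The drift concerns the exact flow of the learned field, for fixed $S$ and small $h$. We make no such claim for predictions that reuse the training solver and step size. The bound $q_I$ is not effective. We have treated only one continuous-stage method, and the classification of that larger family is not addressed.

## Appendix A. Calculation of the Drift for Two Methods

Let $F=X_K$, with $K=H+O(h^2)$, be the IMDE of the midpoint rule. It is Hamiltonian by Lemma 3.4 of Zhu et al. (2022a). Since $\phi_{h,f}=M_{h,F}$, the IMDE $g$ of (6) satisfies

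$$
\int g\big(y+zhF(y)\big)\,d\mu(z)=F(y).
$$

Put $\alpha=\frac12\int z^2d\mu$, $\beta=\frac1{24}\int z^4d\mu$, $u=F''(F,F)$ and $w=F'F$. Taylor expansion gives

$$
g=F-\alpha h^2u+h^4\big(\alpha^2u''(F,F)-\beta F^{(4)}(F,F,F,F)\big)+O(h^6).
$$

Define

$$
\begin{aligned}
A_1&=K^{(5)}(F,F,F,F,F),&A_2&=K^{(4)}(F,F,F,w),\\
A_3&=K'''(F,w,w),&A_4&=K'''(F,F,F'w).
\end{aligned}
$$

Skew-symmetry of $J$ gives $\nabla K\cdot F^{(j)}(\cdots)=-K^{(j+1)}(F,\cdots)$. It also gives, for any vector $a$,

$$
K''(a,F'a)=0,\qquad K'''(F,F,u)=0,\qquad K''(F,F'u)=-K''(w,u)=A_4.
$$

The product rule gives

$$
u''(F,F)=F^{(4)}(F,F,F,F)+4F'''(F,F,w)+2F''(w,w)+2F''(F,u).
$$

For $E=K-\alpha h^2K''(F,F)$, the terms of order $h^2$ in $g\cdot\nabla E$ cancel, and

$$
g\cdot\nabla E=h^4\big(\beta A_1-\alpha^2(A_1+4A_2+2A_3-2A_4)\big)+O(h^6).
$$

The derivatives along $F$ of $K^{(4)}(F,F,F,F)$, $K'''(F,F,w)$ and $K''(w,w)$ are respectively

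$$
A_1+4A_2,\qquad A_2+2A_3+A_4,\qquad A_3-2A_4.
$$

So the integrals of $A_1,\dots,A_4$ over a closed orbit are in the ratio $20:-5:2:1$. It follows that $d_1=d_2=d_3=0$ and

$$
\partial_rH(r,0)\,d_4(r)=\Big(\beta-\frac{\alpha^2}{10}\Big)\oint H^{(5)}(f,f,f,f,f)\,dt.
$$

For the trapezoidal rule, $(\alpha,\beta)=(\frac18,\frac1{384})$ and the prefactor is $\frac1{960}$. For the AVF method, $(\alpha,\beta)=(\frac1{24},\frac1{1920})$ and it is $\frac1{2880}$.

For (7) the integral is $24\oint(y_1+y_1^2)^4dy_2$. Put $P=y_1\sqrt{1+2y_1/3}$ and $Q=y_2\sqrt{1+2y_2^3/5}$. The orbit becomes the counterclockwise circle $P^2+Q^2=2\eta$, and

$$
(y_1+y_1^2)^4=P^4+\tfrac83P^5+O(P^6),\qquad dy_2=(1+O(Q^3))\,dQ.
$$

Since $\oint P^4dQ=0$ and $\oint P^5dQ=5\pi\eta^3$, the integral equals $320\pi\eta^3+O(\eta^{7/2})$. This gives the constants in Example 3.4. In particular $d_4(r)>0$ for small $r$, so the argument of Appendix B.5 applies.

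## Appendix B. Proofs

The main task is the implication $3\Rightarrow1$ of Theorem 3.2. Throughout B.1–B.3 we fix a Runge–Kutta method and assume that all $d_k$ vanish for one generic $H$.

### B.1 Properties of the Return Map

An upper triangular change of variables, with positive diagonal and determinant one, makes $H''(0)=\omega\,\mathrm{Id}$. It preserves the positive $y_1$-axis and conjugates the return map by a scaling. We work in these coordinates.

For $g=f_h^n$, $e=(\cos\varphi,\sin\varphi)$ and $e^\perp=(-\sin\varphi,\cos\varphi)$, orbits satisfy

$$
\frac{d\rho}{d\varphi}=\frac{e\cdot g(\rho e)}{e^\perp\cdot g(\rho e)/\rho}. \tag{9}
$$

The number $d_k(r)$ is obtained from finitely many variational equations of (9). It is therefore continuous in the Hamiltonian for a sufficiently high $C^j$ norm.

Since $g(0)=0$, equation (9) is regular at $\rho=0$. For an analytic Hamiltonian, $d_k$ is thus analytic on the admissible interval and at $r=0$.

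The denominator in (9) is $\omega+O(|\rho|+|h|)$, and the numerator is $O(\rho^2+|h\rho|)$. Solving (9) in powers of $(r,h)$ therefore requires only successive integrations of polynomials in $\varphi$, $\cos\varphi$ and $\sin\varphi$. This proves the following property.

**(P)** Each Taylor coefficient of $d_k$ at $0$ is a polynomial over $\mathbb Q$ in $\pi$, $\omega^{\pm1}$, the $a_{ij}$, the $b_i$, and finitely many Taylor coefficients of the Hamiltonian of degree at least three.

**Lemma B.1.** *There is $N\ge2$ such that, for every smooth $\widetilde H$ with the same Taylor polynomial of degree $N$ at $0$ as $H$, all drift coefficients vanish at all admissible radii.*

*Proof.* Let $\mathbb F_n$ be the field generated by the Taylor coefficients of $H$ of degrees $3,\dots,n$ in the original coordinates. Let $z$ be the finite list consisting of $\pi$, $\omega$, the coefficients of the method, and the entries of the change of variables.

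The transcendence degree $t_n$ of $\mathbb F_n(z)$ over $\mathbb F_n$ is finite and non-increasing in $n$. So it is constant for $n\ge N$, for some $N$. Suppose there are $j$ coefficients of degrees $N+1,\dots,n$. Computing the transcendence degree of $\mathbb F_n(z)$ over $\mathbb F_N$ in two ways gives

$$
j+t_n=t_N+\operatorname{trdeg}\big(\mathbb F_n(z)/\mathbb F_N(z)\big).
$$

The last term therefore equals $j$. Hence the coefficients of degree above $N$ are algebraically independent over $\mathbb F_N(z)$. This remains true in the new coordinates, because the change acts on each degree by an invertible matrix over that field.

By (P), every Taylor coefficient of every $d_k$ now vanishes identically as a polynomial in the coefficients of degree above $N$. Analytic continuation in $r$ proves the lemma for polynomial $\widetilde H$.

A smooth $\widetilde H$ can be approximated on any disc, in any $C^j$ norm with $j\ge N$, by polynomials with the same $N$-jet at $0$. A given admissible radius remains admissible for close approximations. Continuity of $d_k(r)$ finishes the proof. ∎

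### B.2 A Local First Integral

A *local series* is a formal sum

$$
P[U]=\sum_{j\ge1,\,k\ge0}h^kP_{j,k}[U],
$$

where $P_{j,k}$ is a homogeneous polynomial of degree $j$, with constant coefficients, in a function $U$ and its partial derivatives. Substituting one local series into another gives a local series.

A homogeneous differential polynomial of degree $j$ has a symmetric $j$-linear form. Its value on $e^{\xi_1\cdot y},\dots,e^{\xi_j\cdot y}$ is

$$
\mathfrak p(\xi_1,\dots,\xi_j)\,e^{(\xi_1+\dots+\xi_j)\cdot y}.
$$

We call $\mathfrak p$ its *symbol*. This is a bijection onto the polynomials that are symmetric in $\xi_1,\dots,\xi_j\in\mathbb R^2$. Applying $v\cdot\nabla$ multiplies the symbol by $v\cdot\sum\xi_i$.

**Lemma B.2.** *Let $v\ne0$ and $\ell(y)=Jv\cdot y$, so that $X_\ell=v$. There is a local series $P$ such that the IMDE of $X_{\ell+U}$ satisfies*

$$
f_h\cdot\nabla(\ell+P[U])=0
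$$

*identically in $U$.*

*Proof.* We first build a Hamiltonian with a flat piece. Let $\nu$ be positive, smooth and homogeneous of degree one on $\mathbb R^2\setminus\{0\}$, and equal to $\ell$ on an open cone that avoids the positive $y_1$-axis. Let $\chi$ be a radial non-increasing cutoff, equal to one near $0$. Take its support in a disc on which $\nu\ge H$ and $y\cdot\nabla H\ge c|y|^2$. Set $\widehat H=\chi H+(1-\chi)\nu$. For $\rho>0$,

$$
\partial_\rho\widehat H=\chi\,\partial_\rho H+(1-\chi)\,\partial_\rho\nu-\chi'(\nu-H)>0.
$$

Choose a closed rectangle $Q$ in the cone, outside the support of $\chi$, with two sides parallel to $v$. Call the other two sides the entry and the exit. For $U\in C_c^\infty(\operatorname{int}Q)$ and small $\varepsilon$, every radius is admissible for $\widehat H+\varepsilon U$, and Lemma B.1 applies.

Fix $n$. The truncated IMDE $f_h^n$ of this Hamiltonian is independent of $\varepsilon$ outside $\operatorname{supp}U$, and it equals $v$ near $\partial Q$. On the orbits that cross $Q$, the return map therefore factors as

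$$
\Pi_{\rm out}\circ\Theta_\varepsilon\circ\Pi_{\rm in}.
$$

Here $\Theta_\varepsilon$ is the passage from entry to exit, and the other two maps are diffeomorphisms independent of $\varepsilon$. By Lemma B.1 the return map is the identity up to $O(h^{n+1})$, for all small $\varepsilon$. Hence $\Theta_\varepsilon=\Theta_0+O(h^{n+1})$, and $\Theta_0$ is a translation along $v$.

Let $E$ be the first integral of $f_h^n$ on $Q$ that equals $\ell$ on the entry. It equals $\ell$ everywhere when $\varepsilon=0$, and it equals $\ell+O(h^{n+1})$ on the exit. Write the Taylor expansions on $Q$ as

$$
E=\ell+\sum_{j\ge1,\,k}\varepsilon^jh^kE_{j,k},\qquad f_h=v+\sum_{j\ge1,\,k}\varepsilon^jh^kF_{j,k}[U].
$$

For $k\le n$, the function $E_{j,k}$ vanishes on both the entry and the exit, and

$$
v\cdot\nabla E_{j,k}=-F_{j,k}\cdot\nabla\ell-\sum_{0<j'<j}\ \sum_{k'\le k}F_{j',k'}\cdot\nabla E_{j-j',k-k'}. \tag{10}
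$$

We show by induction on $j$ that $E_{j,k}$ is a homogeneous differential polynomial of degree $j$ in $U$. By the inductive hypothesis, the right side of (10) is such a polynomial. Call it $\mathcal R[U]$, with symbol $\mathfrak p$. Its integral over every line parallel to $v$ is zero. After polarization, this gives

$$
\int e^{-\xi\cdot y}\,\mathcal R(U_1,\dots,U_j)\,dy=0\qquad\text{whenever }\xi\cdot v=0.
$$

Let $\xi=\sum\xi_i$ be orthogonal to $v$. Take $U_1=\psi e^{\xi_1\cdot y}$, where $\psi\in C_c^\infty(\operatorname{int}Q)$ and $\int\psi=1$. For $i\ge2$, take $U_i=e^{\xi_i\cdot y}$ near $\operatorname{supp}\psi$. The integrand is then $\mathfrak p(\xi_1+\nabla,\xi_2,\dots,\xi_j)\psi$, and its integral is $\mathfrak p(\xi_1,\dots,\xi_j)$.

So $\mathfrak p$ vanishes on the hyperplane $v\cdot\sum\xi_i=0$ and is divisible by this linear form. The quotient is the symbol of a polynomial $P_{j,k}$ with $v\cdot\nabla P_{j,k}=\mathcal R$. Both $P_{j,k}[U]$ and $E_{j,k}$ vanish on the entry, so they are equal. This completes the induction.

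The $P_{j,k}$ do not depend on $n\ge k$. They satisfy (10) at the level of symbols, and hence for all smooth $U$. ∎

### B.3 Properties of Runge–Kutta Methods

Put $\tilde a_{ij}=a_{ij}-b_j/2$ and $\tilde c_i=\sum_j\tilde a_{ij}$. Define

$$
\Psi_h[g](y)=\sum_ib_ig(Y_i),\qquad Y_i=y+h\sum_j\tilde a_{ij}g(Y_j). \tag{11}
$$

Writing (1) in terms of $y=(x+\Phi_{h,g}(x))/2$ shows that

$$
\Phi_{h,g}=M_{h,\Psi_h[g]}. \tag{12}
$$

Since $\Psi_h[g]=g+O(h)$, this operator has a formal inverse whose coefficients are differential polynomials.

**Lemma B.3.** *For every smooth $K$ on $\mathbb R^2$, the formal field $\Psi_h^{-1}[X_K]$ is divergence-free.*

*Proof.* Write $K=\ell+U$, with $\ell=Jv\cdot y$, and put $g=\Psi_h^{-1}[X_K]$.

*Step 1: a first integral of $g$.* The midpoint map $M_{h,X_K}$ is formally the time-$h$ flow of a modified Hamiltonian. Its correction terms are polynomials in the derivatives of $K$ that vanish when $K$ is linear (Hairer et al., 2006, Section IX.9). So the modified Hamiltonian is $\ell+W[U]$ for a local series $W$.

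By (12), $g$ is the IMDE of $X_{\ell+W[U]}$. Substitute $W[U]$ into Lemma B.2. For each $v\neq0$, this gives a first integral $E$ of $g$ such that $E-\ell$ is a local series in $U$.

*Step 2: exponential modes.* Take

$$
U=\sum_j\varepsilon_je^{\xi_j\cdot y},
$$

with finitely many commuting variables satisfying $\varepsilon_j^2=0$. For a nonempty index set $\sigma$, write $\varepsilon^\sigma=\prod_{j\in\sigma}\varepsilon_j$ and $\xi_\sigma=\sum_{j\in\sigma}\xi_j$. Then

$$
g=v+\sum_\sigma\varepsilon^\sigma g_\sigma e^{\xi_\sigma\cdot y},\qquad E=\ell+\sum_\sigma\varepsilon^\sigma E_\sigma e^{\xi_\sigma\cdot y},
$$

where $g_\sigma$ and $E_\sigma$ are series in $h$ that do not depend on $y$. The coefficients of $g_\sigma$ are polynomials in $v$ and $(\xi_j)_{j\in\sigma}$.

Up to the factor $|\sigma|!$, the series $\xi_\sigma\cdot g_\sigma$ is the symbol of the part of $\operatorname{div}g$ of degree $|\sigma|$ in $U$. It suffices to show that all these series vanish.

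*Step 3: $v$ enters $g_\sigma$ only through exponentials.* Write

$$
G_i=g(Y_i)-v=\sum_\sigma\varepsilon^\sigma G_{i,\sigma}e^{\xi_\sigma\cdot y}.
$$

By (11), $Y_i=y+h\tilde c_iv+h\sum_j\tilde a_{ij}G_j$. Hence

$$
G_i=\sum_\sigma\varepsilon^\sigma g_\sigma\,e^{\xi_\sigma\cdot y}\,e^{h\tilde c_i\xi_\sigma\cdot v}\exp\Big(h\sum_j\tilde a_{ij}\,\xi_\sigma\cdot G_j\Big),\qquad \sum_ib_iG_i=X_U.
$$

The last exponential is a finite sum, because the $G_j$ are nilpotent. So $G_{i,\sigma}-e^{h\tilde c_i\xi_\sigma\cdot v}g_\sigma$ is a polynomial in $h$ and in the quantities $g_\tau$, $G_{j,\tau}$ and $e^{h\tilde c_i\xi_\tau\cdot v}$ with $\tau\subsetneq\sigma$.

Let $B(z)=\sum_ib_ie^{\tilde c_iz}$, so that $B(0)=1$. The equation $\sum b_iG_i=X_U$ determines $B(h\xi_\sigma\cdot v)g_\sigma$ from these lower terms. By induction, for fixed $\xi_j$,

$$
g_\sigma\text{ is a polynomial in }h,\ \ e^{h\tilde c_i\xi_\tau\cdot v},\ \ 1/B(h\xi_\tau\cdot v)\qquad(\tau\subseteq\sigma), \tag{13}
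$$

with coefficients independent of $v$. In particular, $g_\sigma$ is analytic in $(h,v)$ near $(0,0)$.

*Step 4: a resonance.* Suppose that $\xi_\sigma\cdot g_\sigma\not\equiv0$ for $\sigma=\{1,\dots,n\}$. Let $\sigma'=\{n+1,\dots,2n\}$ and $\Sigma=\sigma\cup\sigma'$. Choose $\xi_1,\dots,\xi_{2n}\in\mathbb R^2$ with $\xi_\Sigma=0$ such that:

- neither $\xi_\sigma\cdot g_\sigma$ nor $\xi_{\sigma'}\cdot g_{\sigma'}$ vanishes identically in $(h,v)$;
- $\xi_\tau\ne0$ for every nonempty proper subset $\tau$ of $\Sigma$;
- such a $\xi_\tau$ is parallel to $\xi_\sigma$ only if $\tau=\sigma$ or $\tau=\sigma'$.

Each condition excludes only a proper algebraic subset of the linear space $\{\xi_\Sigma=0\}$. For the first, note that either half of the vectors can be prescribed freely. For the last, the indicator vectors of $\tau$, $\sigma$ and $\Sigma$ are linearly independent when $\tau\ne\sigma,\sigma'$. So the choice is possible.

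The coefficient of $\varepsilon^\tau$ in $g\cdot\nabla E=0$ is

$$
(\xi_\tau\cdot v)E_\tau+Jv\cdot g_\tau+\sum_{\emptyset\ne\tau'\subsetneq\tau}(\xi_{\tau'}\cdot g_{\tau\setminus\tau'})E_{\tau'}=0.
$$

For $v$ outside finitely many lines, these equations determine $E_\tau$ for every proper $\tau$. In the equation for $\tau=\Sigma$ the first term is absent. Eliminating the $E_\tau$ from that equation gives

$$
\sum_{l=1}^{2n}(-1)^{l-1}Z_l(v,v)=0, \tag{14}
$$

where

$$
Z_l(v,w)=\sum_{\emptyset\ne\tau_1\subsetneq\dots\subsetneq\tau_l=\Sigma}\big(Jw\cdot g_{\tau_1}(v)\big)\prod_{j=1}^{l-1}\frac{\xi_{\tau_j}\cdot g_{\tau_{j+1}\setminus\tau_j}(v)}{\xi_{\tau_j}\cdot w}.
$$

We derived (14) as an identity of series in $h$. By (13), it also holds as an identity of functions for small $h$ and $v$ off those lines.

*Step 5: separation.* Fix a small $h$. By (13), there is a product $\Delta(v)$ of factors $B(h\xi_\tau\cdot v)$ such that

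$$
\Delta(v)\sum_l(-1)^{l-1}Z_l(v,w)=\sum_\lambda r_\lambda(w)e^{\lambda\cdot v}.
$$

The sum is over finitely many distinct $\lambda\in\mathbb R^2$, and each $r_\lambda$ is rational. By (14), $\sum r_\lambda(v)e^{\lambda\cdot v}$ vanishes on an open set. Distinct exponentials are linearly independent over the rational functions, so every $r_\lambda$ is zero.

Thus $\sum_l(-1)^{l-1}Z_l(v,w)=0$ with $w$ independent of $v$. Since $Z_l$ is homogeneous of degree $2-l$ in $w$, each $Z_l$ vanishes separately. In particular,

$$
Z_2(v,w)=\sum_{\emptyset\ne\tau\subsetneq\Sigma}\frac{(Jw\cdot g_\tau)(\xi_\tau\cdot g_{\Sigma\setminus\tau})}{\xi_\tau\cdot w}=0.
$$

Multiply by $\xi_\sigma\cdot w$ and let $w\to J^{-1}\xi_\sigma$. Only $\tau=\sigma$ and $\tau=\sigma'$ contribute. Using $\xi_{\sigma'}=-\xi_\sigma$, we obtain

$$
-2\,(\xi_\sigma\cdot g_\sigma)(\xi_{\sigma'}\cdot g_{\sigma'})=0
$$

for all small $h$ and $v$. Both factors are nonzero analytic functions, which is a contradiction. ∎

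**Lemma B.4.** *Suppose that $\det\Phi'_{h,X_G}=1$ as a series in $h$, for every polynomial $G$ on $\mathbb R^2$. Then the Runge–Kutta method is symplectic.*

*Proof.* Take the initial point $x=0$. Call two stages equivalent if their series in $h$ agree for every polynomial $G$. For each inequivalent pair, some Taylor coefficient of the difference is a nonzero polynomial in the coefficients of $G$. So one $G$ separates all inequivalent pairs.

Fix a degree bound, at least $\deg G$, that allows interpolation of arbitrary 2-jets at $I$ distinct points. Then fix $h>0$ so small that the stage equations are contractive and their series converge, for all polynomials of that degree near $G$. We may also assume that inequivalent stages of $G$ are distinct points.

We first merge equivalent stages. Vary $G$ in a polynomial direction $V$, and let $\kappa_i$ be the resulting derivative of $X_G(Y_i)$. Then

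$$
\kappa_i-hX_G'(Y_i)\sum_ja_{ij}\kappa_j=X_V(Y_i).
$$

By interpolation, the right side can be any family of vectors that is constant on equivalence classes. The solution $\kappa$ is also constant on classes, and it depends linearly and injectively on the right side. So $\kappa$ ranges over all such families.

The stage variations $h\sum_ja_{ij}\kappa_j$ are constant on classes too. Hence, for each class $\mathcal C$, the sum $\sum_{j\in\mathcal C}a_{ij}$ depends only on the class of $i$. Merging each class into one stage therefore gives a method with the same map for every vector field. We may now assume that all stage points are distinct.

Next vary $G$ while keeping its gradient fixed at these points. The stages do not move, and the matrices $N_i=X_G'(Y_i)$ fill an open set of tuples of traceless matrices. The Jacobian of the method is given by

$$
Z_i=\mathrm{Id}+h\sum_ja_{ij}N_jZ_j,\qquad \Phi'=\mathrm{Id}+h\sum_ib_iN_iZ_i.
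$$

Its determinant is rational in the $N_i$, so it equals one identically on traceless tuples. Take $N_i=t\lambda_i\operatorname{diag}(1,-1)$. The coefficient of $t^2$ in the determinant is

$$
h^2\sum_{i,j}(b_ia_{ij}+b_ja_{ji}-b_ib_j)\lambda_i\lambda_j.
$$

This vanishes for all $\lambda$, which gives (2) for the merged method. ∎

### B.4 Proof of Theorem 3.2

*$1\Rightarrow2$.* By Lemma 3.4 of Zhu et al. (2022a), every $f_k$ of a symplectic method is locally Hamiltonian. The plane is simply connected, so $f_k=X_{H_k}$ globally. Then $H+hH_1+\cdots$ is a formal first integral.

*$2\Rightarrow3$.* Let $E$ be a non-constant formal first integral. After subtracting constants and dividing by a power of $h$, we may assume that $E_0$ is non-constant. It is constant on the orbits of $f$, so $\partial_rE_0(r,0)\neq0$ on some interval.

Suppose $q$ is the least index with $d_q\not\equiv0$. Invariance of $E$ under (3) gives $d_q(r)\,\partial_rE_0(r,0)=0$. So the analytic function $d_q$ vanishes on an interval, a contradiction.

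*$3\Rightarrow1$.* Let $G$ be a polynomial and write $\Psi_h[X_G]=\sum h^kV_k$. Suppose $V_0,\dots,V_{k-1}$ are divergence-free, and hence Hamiltonian. Then

$$
X_G=\Psi_h^{-1}\Big[\sum_{j<k}h^jV_j\Big]+h^kV_k+O(h^{k+1}).
$$

Lemma B.3 is an identity of differential polynomials, so it also applies to Hamiltonians that depend on $h$. Taking divergences gives $\operatorname{div}V_k=0$. By induction, $F=\Psi_h[X_G]$ is divergence-free.

By (12),

$$
\det\Phi'_{h,X_G}=\frac{\det(\mathrm{Id}+hF'/2)}{\det(\mathrm{Id}-hF'/2)}=1,
$$

since $F'$ is a traceless $2\times2$ matrix. Lemma B.4 shows that the method is symplectic.

*Methods with $I$ stages.* By (P), the Taylor coefficients of the $d_k$ are polynomials in $(a_{ij},b_i)$. By Hilbert's basis theorem, finitely many of them have the same common zeros as the whole family. These finitely many involve only indices $k\le q_I$ and a finite jet of $H$. This gives the bound on $k$, and it gives $3\Rightarrow1$ for every analytic Hamiltonian with that jet. The other two implications did not use genericity. ∎

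### B.5 Proof of Theorem 3.3

We need a finite-order version of Theorem 3.1 of Zhu et al. (2022a) on real domains. The proof follows their iteration over nested neighbourhoods, with an interpolation inequality in place of Cauchy's estimate.

**Lemma B.5.** *Let the integrator be (1), (6) or (8). Let $f$ be smooth, $n\ge1$, and $\|f_\theta\|_{C^{n+1}(\Omega_{2\delta})}\le m$. For small $h$,*

$$
\sup_\Omega|f_\theta-f_h^n|\le2\mathcal L+Ch^{n+1}.
$$

*The constant and the threshold for $h$ depend on $f_\theta$ only through $m$.*

*Proof.* Put $g=f_h^n$ and $u=f_\theta-g$. Then $u$ is bounded in $C^{n+1}$, and $(\Phi_{h,g})^S=\phi_{Sh,f}+O(h^{n+2})$.

Let $x\in\Omega_\delta$. All evaluation points of the $S$ steps lie within $C_0h$ of $x$. Subtracting the stage equations shows that the points for $f_\theta$ and for $g$ differ by $O(h\sup|u|)$, where the supremum is over this ball. The weights sum to one, so after enlarging $C_0$,

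$$
\left|\frac{(\Phi_{h,f_\theta})^S(x)-(\Phi_{h,g})^S(x)}{Sh}-u(x)\right|\le C_0h\sup_{|y-x|\le C_0h}\big(|u|+|u'|\big).
$$

The same estimate holds for (8). Indeed, $L_h[g]$ and $L_h[f_\theta]$ are uniformly Lipschitz, and their difference is $u+O(h\sup(|u|+|u'|))$.

Taylor's formula and the equivalence of norms on polynomials of degree $n$ give, for small $d>0$,

$$
|u'(y)|\le C_1\Big(d^{-1}\sup_{|z-y|\le d}|u(z)|+d^n\Big).
$$

Take $d=4C_0C_1h$ and write $N(\rho)=\sup_{\Omega_\rho}|u|$. For small $h$ and $0\le\rho\le\delta$, the two estimates give

$$
N(\rho)\le\mathcal L+Ch^{n+1}+\tfrac12N(\rho+C_2h).
$$

Iterate this $\lfloor\delta/(C_2h)\rfloor$ times from $\rho=0$. The remaining term is exponentially small in $1/h$. ∎

*Proof of Theorem 3.3.* The index $q$ exists by Theorem 3.2, and $q\ge p$. Since $d_q$ is analytic at $0$, it has a constant nonzero sign $s$ on some admissible interval $(0,r_*]$. Put $\eta_*=H(r_*,0)$.

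Assume $c\le1$. By Lemma B.5, on $\Omega$ we have

$$
f_\theta=f_h^q+O(\mathcal L+h^{q+1})=f+O(h^p).
$$

Along an orbit in $\Omega$, the angular velocity therefore lies between two positive constants, and $|dH/dt|\le Ch^p$. Grönwall's inequality applied to (9) shows that a full turn in $\Omega$ from $(r,0)$ ends at the radius

$$
r+h^qd_q(r)+O(\mathcal L+h^{q+1}).
$$

Both $s\,d_q(r)$ and $\partial_rH(r,0)$ are bounded below by positive constants for these $r$. So, for small $c$ and $h_0$, each full turn raises $sH$ by an amount between two positive multiples of $h^q$.

The number of full turns in $[0,t]$ lies between $c't-2$ and $C't$. The incomplete turns at the two ends contribute $O(h^p)$. This proves (4), after decreasing $c$.

Finally, take the orbit through a point of energy $(\eta_1+\eta_2)/2$. By (4), it leaves $\Omega$ in both time directions. If $Ch^p<(\eta_2-\eta_1)/2$, it leaves through different boundary curves. A conserved function $E$ thus takes the same value at a point of energy $\eta_1$ and at a point of energy $\eta_2$. This proves (5). ∎

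### B.6 Proof of Theorem 3.5

Taylor expansion gives

$$
L_h[g]=g+\tfrac12h^2g''(g,g)+O(h^3).
$$

Thus $\Phi^*$ agrees with the midpoint rule up to $O(h^3)$, and exactly on linear systems. It therefore has order two.

Let $X_K$, with $K=H+h^2K_2+\cdots$, be the IMDE of the midpoint rule for $f=X_H$. By (8), the IMDE of $\Phi^*$ is determined by

$$
L_h[f_h]=X_K. \tag{15}
$$

In particular $f_2=X_{K_2}-\frac12f''(f,f)$. For the pendulum $f=(-10\sin y_2,\,y_1)$, we have

$$
\operatorname{div}f''(f,f)=20y_1\sin y_2.
$$

Hence $f_2$ is not Hamiltonian. Also $\det(\Phi^*_{h,f})'(y)=1+10h^3y_1\sin y_2+O(h^4)$, so the method is not symplectic.

For general $H$, let $\chi(y)=y+hf_h(y)$. Equation (15) reads $f_h\circ\chi=\chi'X_K$. For the formal series $E=K\circ\chi^{-1}$, it follows that

$$
(f_h\cdot\nabla E)\circ\chi=X_K\cdot\nabla K=0.
$$

Moreover $E=H-h\,f\cdot\nabla H+O(h^2)=H+O(h^2)$.

Let $E^n$ be the truncation of $E$ after $h^n$. Then $f_h^n\cdot\nabla E^n=O(h^{n+1})$ on $\Omega$. By Lemma B.5,

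$$
|f_\theta\cdot\nabla E^n|\le C(\mathcal L+h^{n+1})\quad\text{on }\Omega.
$$

Integrating along an orbit and using $E^n=H+O(h^2)$ gives the stated bound. ∎
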